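# Optimal consumption and portfolio in an exponential Lévy market with proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the infinite horizon consumption and portfolio problem with one stock, proportional transaction costs and utility $c^\gamma/\gamma$, where $\gamma<1$, $\gamma\ne0$. The discounted stock price may be any non-monotone exponential Lévy process, with or without a Brownian part. We prove that whenever the value function is finite, there is exactly one optimal policy, and that it is the Skorohod reflection of the position in a *no transaction cone*. This removes the smoothness, first quadrant, growth and finite activity assumptions from a theorem of Framstad, Øksendal and Sulem. We also locate the cone relative to the axes by means of the Merton fraction. When there is a Brownian part, we determine exactly where the value function is $C^2$ in the interior of the admissible region.

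**Key-words:** Singular stochastic control, Lévy processes, Skorohod problem, Viscosity solutions, Portfolio selection, Transaction costs.

## 1 Introduction

An investor holds a bank account and one stock. All amounts are discounted, so the interest rate is zero. (A constant rate $r$ only replaces $b$ and $\delta$ below by $b-r$ and $\delta-\gamma r$.) The stock price satisfies $dP(t)=P(t^-)dR(t)$, $P(0)=1$, where

$$R(t)=bt+\sigma W(t)+\int_0^t\!\!\int_{(-1,1]}\eta\,\tilde N(ds,d\eta)+\int_0^t\!\!\int_{(1,\infty)}\eta\,N(ds,d\eta).\tag{1.1}$$

Here $\sigma\ge0$, $W$ is a Wiener process, and $N$ is a Poisson random measure with compensated version $\tilde N$. Its Lévy measure $q$ on $(-1,\infty)$ is arbitrary. We use the augmented filtration of $R$ and put $h(\eta)=\eta1_{\{\eta\le1\}}$. We assume that

$$\text{neither }R\text{ nor }-R\text{ has nondecreasing paths.}\tag{1.2}$$

This is the no arbitrage condition. It is automatic if $\sigma>0$.

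Fix cost rates $\lambda\ge0$ and $\mu\in[0,1)$ with $\lambda+\mu>0$, and put $\beta_1=1+\lambda$, $\beta_2=1-\mu$. The amounts $Z=(X,Y)$ held in the bank and in the stock evolve according to

$$\begin{aligned}dX(t)&=-c(t)dt-\beta_1d\mathcal L(t)+\beta_2d\mathcal M(t),\\ dY(t)&=Y(t^-)dR(t)+d\mathcal L(t)-d\mathcal M(t),\qquad Z(0^-)=z=(x,y).\end{aligned}\tag{1.3}$$

The *solvency region* is $\mathcal S=\{x+\beta_1y\ge0,\ x+\beta_2y\ge0\}$. A jump of size $\eta$ moves $z$ to $z^\eta=(x,(1+\eta)y)$. We fix a closed convex cone $K\subset\mathcal S$ with nonempty interior such that

$$z^\eta\in\mathcal S\quad\text{for all }z\in K,\ \eta\in\operatorname{supp}q.\tag{1.4}$$

The largest such cone contains the first quadrant and expresses only the requirement of solvency. Smaller cones describe limits on leverage or short sales. Interiors are denoted by $\mathcal S^0$ and $K^0$, and "axis" always means the positive half-axis.

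**Definition 1.1.** A *control* consists of a progressively measurable, locally integrable $c\ge0$ and adapted, right-continuous, nondecreasing $\mathcal L,\mathcal M$ with $\mathcal L(0^-)=\mathcal M(0^-)=0$. It is *admissible* if $Z(t)\in K$ for all $t\ge0$, a.s.

Let $U(c)=c^\gamma/\gamma$ with $\gamma<1$, $\gamma\neq0$, and let $\delta\in\mathbb R$. The value function is

$$V(z)=\sup\ \mathbb E\Big[\int_0^\infty e^{-\delta t}U(c(t))dt\Big],\tag{1.5}$$

where the supremum is over admissible controls. Besides (1.2), our only standing assumption is that

$$V\text{ is finite on }\mathcal S^0.\tag{1.6}$$

This holds, for example, if $\gamma>0$ and the problem without costs has a finite value, or if $\gamma<0$, $\delta>0$ and $(1,0)\in K$.

Without costs, the investor keeps a constant fraction of wealth in the stock [M], [K]. This *Merton fraction* $u^*$ is the maximizer over $I=\{u;\ (1-u,u)\in K\}$ of

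$$g(u)=bu-\tfrac12(1-\gamma)\sigma^2u^2+\int\Big[\frac{(1+u\eta)^\gamma-1}{\gamma}-uh(\eta)\Big]dq(\eta).\tag{1.7}$$

We set $g(u)=-\infty$ unless $1+u\eta\ge0$ on $\operatorname{supp}q$.

With costs and $q=0$, Davis and Norman [DN] and Shreve and Soner [SS] showed that it is optimal to reflect $Z$ in a cone. Choi, Sîrbu and Žitković [CSŽ] and Hobson, Tse and Zhu [HTZ] completed that case, including the position of the cone. Their reduction to a first order differential equation is not available when there are jumps.

Framstad, Øksendal and Sulem [FØS, Theorem 4.3] proved optimality of reflection for $\sigma>0$, finite $q$ and $0<\gamma<1$. They assumed that $V$ is $C^2$, that the unknown cone lies in the first quadrant, and that $\delta$ satisfies a growth condition. For Lévy prices, viscosity characterizations of the value function are given in [BKR] and, with short positions, in [DKL]. Liu and Loewenstein [LL] treat crashes and regime switching through integro-differential equations, and Jelito and Stettner [JS] study a long run criterion. The regularity theory of Chen and Qian [CQ] concerns local, uniformly elliptic operators. To our knowledge, the optimal policy for (1.5) has not been identified for general Lévy prices.

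Under (1.2) and (1.6) we prove the following.

- There is exactly one optimal control. It is the unique solution of a Skorohod equation in a cone $D=\{\theta_1^*\le\theta\le\theta_2^*\}$, with consumption rate $V_x^{1/(\gamma-1)}$ (Theorem 6.2, the main result). Here $\theta$ is the polar angle, and $D$ may be a single ray.
- $V$ is $C^1$ in $K^0$ off the $x$-axis, even if $\sigma=0$ (Theorem 3.4).
- If $K$ contains the first quadrant, then $\theta_1^*$ and $\theta_2^*$ have the sign of $u^*$, and $\theta_2^*-\pi/2$ has the sign of $u^*-1$ (Theorem 4.2).
- If $\sigma>0$, then $V$ is $C^2$ in $K^0$ with exactly two exceptions: the $x$-axis when $u^*=0$, and the $y$-axis when it is the buy boundary (Theorem 5.1).

The first and third results confirm two conjectures from the last section of [FØS]: the first quadrant assumption is unnecessary, and the $i$-th boundary is the $i$-th axis exactly when the Merton line is.

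We do not use a verification theorem. We obtain an optimal control by compactness and show that it must be the reflection. Two facts replace smoothness. Averaging $V$ over rescalings of $y$ gives classical supersolutions (Lemma 3.2), and (1.2) makes it strictly suboptimal to wait outside $D$ (Lemma 3.5).

## 2 The value function and the no transaction cone

By (1.2), for every $T<\infty$ there is a probability $Q$, equivalent to the given one on $\mathcal F_T$, under which $P$ is a martingale on $[0,T]$ [CT, Proposition 9.9].

**Lemma 2.1.** *Every admissible control satisfies $\mathbb E_Q[\int_0^Tc\,dt+\mathcal L(T)+\mathcal M(T)]\le C|z|$. Moreover, $c=0$ a.e. after the first time at which $Z(t)$ or $Z(t^-)$ lies on $\partial\mathcal S$.*

*Proof.* For $\beta\in[\beta_2,\beta_1]$, the process

$$X+\beta Y+\int_0^\cdot c\,dt+(\beta_1-\beta)\mathcal L+(\beta-\beta_2)\mathcal M=x+\beta y+\beta\int_0^\cdot Y(t^-)dR(t)$$

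is a nonnegative local $Q$-martingale, hence a supermartingale. An interior $\beta$ gives the bound. For $\beta=\beta_i$, both $X+\beta_iY$ and $X+\beta_iY+\int c\,dt$ are nonnegative supermartingales. The first stays at zero once it or its left limit vanishes. The second then forces $c=0$. $\square$

We will use the following result [CS, Proposition 3.4]. If predictable processes have total variations on $[0,T]$ bounded in $L^1(Q)$, then suitable convex combinations of the tails of the sequence converge a.s., for all $t\le T$ simultaneously, to a predictable process of finite variation.

Put $G=(\gamma V)^{1/\gamma}$, with $G=0$ where $V=-\infty$. Thus $V=U(G)$.

**Lemma 2.2.** a) *$G$ is continuous, concave and homogeneous of degree one on $\mathcal S$. It is positive on $\mathcal S^0$ and zero on $\partial\mathcal S$. In particular, $G(z+z')\ge G(z)+G(z')$.*

b) *For each $z\in\mathcal S^0$ an optimal control exists. All optimal controls have the same consumption, and they satisfy $Z(t),Z(t^-)\in\mathcal S^0$ for all $t$.*

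*Proof.* By linearity of (1.3), $V$ is concave and homogeneous of degree $\gamma$. One can trade from $z+z'$ to $z$ whenever $z'\in\mathcal S$, so $V(z+z')\ge V(z)$.

Fix $e\in K^0$. From $z\in\mathcal S^0$, trade to some $\rho e$ with $\rho>0$, and consume at rate $\rho$ until $Z/\rho$ leaves a fixed small ball around $e$. The position is then in $\mathcal S^0$, and we repeat. The durations are positive and i.i.d., so this defines an admissible control with consumption $c^0>0$ at all times. Together with (1.6), this shows that $G>0$ on $\mathcal S^0$. Lemma 2.1 gives $G=0$ on $\partial\mathcal S$.

Now let $z\in\mathcal S$, $z_n=z+e/n$, and $\bar V=\lim V(z_n)\ge V(z)$. If $\bar V>-\infty$, we construct a control admissible for $z$ with performance $\bar V$. Choose $1/n$-optimal controls $(c_n,\mathcal L_n,\mathcal M_n)$ for $z_n$. There is $k>0$ such that

$$U\Big(\frac{s+t}2\Big)-\frac{U(s)+U(t)}2\ge k\,(s^{\gamma/2}-t^{\gamma/2})^2,\tag{2.1}$$

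because the quotient is a positive continuous function of $s/t$ with positive limits at $0$, $1$ and $\infty$. For $m\ge n$, the average of the $n$-th and $m$-th controls has performance at most $V(z_n)$. Hence $c_n^{\gamma/2}$ is Cauchy in $L^2(e^{-\delta t}dt\,d\mathbb P)$. Along a subsequence $c_n\to c$ a.e., and $c$ has performance $\bar V$. It is locally integrable by Lemma 2.1 and Fatou's lemma.

Apply [CS] to $(\int_0^tc_n\,ds,\mathcal L_n(t^-),\mathcal M_n(t^-))$, with a diagonal argument in $T$. Keep the same notation for the convex combinations, and let $(\mathcal C,\mathcal L,\mathcal M)$ be the right-continuous version of the limit. The left jumps of a predictable process occur at predictable times, at which $P$ is a.s. continuous. Therefore $\mathcal L_n(t^-)\to\mathcal L(t^-)$ outside a countable set containing no jump time of $P$. Approximate $1/P$ uniformly by right-continuous step functions with break points outside that set. This gives

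$$\int_{[0,t)}P^{-1}d\mathcal L_n\to\int_{[0,t)}P^{-1}d\mathcal L$$

for all but countably many $t$, and likewise for $\mathcal M$.

Since $Y(t)=P(t)\big(y+\int_{[0,t]}P^{-1}d(\mathcal L-\mathcal M)\big)$, the limiting position, with cumulative consumption $\mathcal C$, stays in $K$. By Fatou's lemma, $\mathcal C-\int c\,dt$ is nondecreasing. Adding $(\mathcal C-\int c\,dt)/(\lambda+\mu)$ to both $\mathcal L$ and $\mathcal M$ produces the same position with consumption rate $c$.

Thus $V(z)=\bar V$, and the supremum is attained. For $\gamma<0$, attainment also gives $V<0$, so $G$ is finite. The identity $V=\bar V$ and monotonicity give continuity of $G$ at $\partial\mathcal S$. A positive, quasi-concave function that is homogeneous of degree one is concave. This proves a).

Uniqueness of the optimal $c$ follows from (2.1). Moreover $c>0$ a.e. This is clear if $\gamma<0$. If $\gamma>0$ and $c$ vanished on a set of positive measure, then $(1-\epsilon)c+\epsilon c^0$ would gain a multiple of $\epsilon^\gamma$ and lose only $O(\epsilon)$. Lemma 2.1 completes b). $\square$

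Let $Z^\circ(t)=(X(t^-),(1+\Delta R(t))Y(t^-))$ be the position after the price jump at $t$ and before the trade, with $Z^\circ(0)=z$.

**Lemma 2.3 (Dynamic programming).** *Let $z\in\mathcal S^0$ and let $\tau$ be a bounded stopping time. If a control keeps $Z$ in $K$ on $[0,\tau)$, then*

$$V(z)\ge\mathbb E\Big[\int_0^\tau e^{-\delta t}U(c)dt+e^{-\delta\tau}V(Z^\circ(\tau))\Big].\tag{2.2}$$

*For an optimal control equality holds, and $V(Z(t))=V(Z^\circ(t))$ for all $t$, a.s.*

*Proof.* Let $(z_k)$ be dense in $\mathcal S^0$. At $\tau$, trade to the first $z_k$ with $Z^\circ(\tau)-z_k\in\mathcal S$ and $G(z_k)\ge(1-\epsilon)G(Z^\circ(\tau))$. Then use an optimal control for $z_k$, driven by $R(\tau+\cdot)-R(\tau)$. If $Z^\circ(\tau)\in\partial\mathcal S$, trade to the origin instead. The strong Markov property and $\epsilon\to0$ give (2.2).

Conversely, given $\mathcal F_\tau$, the continuation of an admissible control is admissible for $Z(\tau)$ and the shifted process. Its total performance is therefore at most the right side of (2.2) with $Z(\tau)$ in place of $Z^\circ(\tau)$. Since $V(Z(\tau))\le V(Z^\circ(\tau))$, an optimal control gives equality throughout. The last claim follows because countably many stopping times exhaust the jumps of $(\mathcal L,\mathcal M)$. $\square$

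If $\gamma>0$, then $\int_1^\infty\eta^\gamma dq<\infty$. Indeed, if $\operatorname{supp}q$ is unbounded, then $y>0$ on $K^0$, and $V(z^\eta)$ is at least a positive multiple of $\eta^\gamma$ for $z$ near $e$ and large $\eta$. Now hold the position $e$ until it leaves a small ball, and use (2.2) and the compensation formula.

For $z$ in a compact subset of $K^0$ we have $z-(\epsilon,0)\in K$ for some $\epsilon>0$, so $G(z^\eta)\ge\epsilon G(1,0)$. On such a set, therefore,

$$|V(z^\eta)|\le C(2+\eta)^{\gamma\vee0},\qquad\eta\in\operatorname{supp}q.\tag{2.3}$$

The upper bound for $V(z^\eta)$ holds on every bounded subset of $K$.

The supergradients of $V$ at $z\in\mathcal S^0$ are the vectors

$$p=G(z)^{\gamma-1}w\,(1,\beta),\quad\text{where }\ell(x',y'):=w(x'+\beta y')\ge G\text{ on }\mathcal S\text{ and }\ell(z)=G(z).\tag{2.4}$$

Necessarily $w\ge G(1,0)>0$ and $\beta_2\le\beta\le\beta_1$. We call $\beta$ the *slope* of $p$; given $z$, it determines $p$. We call $p$ *strict* if $\beta_2<\beta<\beta_1$.

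Let $\theta_1^*$ and $\theta_2^*$ be the infimum and supremum of the angles of the points that have a strict supergradient. Define the closed subcones of $\mathcal S$

$$B=\{\theta\le\theta_1^*\},\quad D=\{\theta_1^*\le\theta\le\theta_2^*\},\quad S=\{\theta\ge\theta_2^*\},\quad\partial_iD=\{\theta=\theta_i^*\}.$$

**Theorem 2.4.** a) *Slopes are nonincreasing in $\theta$. The slope $\beta_1$ occurs only in $B$, and $\beta_2$ only in $S$. Moreover $D\subset K$.*

b) *There are constants $k_i>0$ such that $G=k_1(x+\beta_1y)$ on $B$ and $G=k_2(x+\beta_2y)$ on $S$.*

c) *At $z\in\partial_iD\cap\mathcal S^0$, the vector $p^i=G(z)^{\gamma-1}k_i(1,\beta_i)$ is a supergradient. It is a limit of strict supergradients at points tending to $z$.*

*Proof.* Every $\beta\in(\beta_2,\beta_1)$ occurs as a slope, at a maximizer of $G/(x+\beta y)$. In particular the $\theta_i^*$ are well defined. Let $\ell,\ell'$ support $G$ at $z,z'$, where $z$ has the smaller angle. Then $\ell/\ell'\le1$ at $z$ and $\ell/\ell'\ge1$ at $z'$. If $\beta<\beta'$, this ratio is strictly decreasing in $\theta$. Hence $\beta\ge\beta'$, which gives the claims about slopes in a).

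At a point with a strict supergradient, every trade lowers $V$. By Lemma 2.3, an optimal control started there has $Z(0)=z$. So $z\in K$, and $D\subset K$.

For $\theta<\theta_1^*$ the only slope is $\beta_1$, and for $\theta>\theta_2^*$ it is $\beta_2$. Homogeneity gives b). For c), let $\beta\to\beta_i$ in the maximization above. By monotonicity, the maximizing rays tend to $\partial_iD$. $\square$

## 3 Viscosity inequalities and differentiability

Put $\tilde U(s)=\sup_{c\ge0}(U(c)-cs)=\frac{1-\gamma}\gamma s^{\gamma/(\gamma-1)}$ for $s>0$. Define $L\varphi=\varphi_y-\beta_1\varphi_x$, $M\varphi=\beta_2\varphi_x-\varphi_y$, and

$$A\varphi=-\delta\varphi+by\varphi_y+\tfrac12\sigma^2y^2\varphi_{yy}+\int[\varphi(z^\eta)-\varphi(z)-h(\eta)y\varphi_y]\,dq(\eta).$$

For $z\in K\cap\mathcal S^0$ and a supergradient $p=(p_1,p_2)$ at $z$, let

$$\begin{aligned}H(z,p)&=-\delta V(z)+\tilde U(p_1)+byp_2+\int[V(z^\eta)-V(z)-h(\eta)yp_2]\,dq(\eta),\\ H_0(z,p)&=H(z,p)-\tfrac12\sigma^2(1-\gamma)\frac{(yp_2)^2}{\gamma V(z)}.\end{aligned}$$

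The integrand is nonpositive for $\eta\le1$, and has an integrable upper bound for $\eta>1$. By Fatou's lemma, $H$ and $H_0$ are upper semicontinuous with values in $[-\infty,\infty)$.

**Lemma 3.1.** *Let $\varphi$ be $C^2$ near $z\in\mathcal S^0$, with $\varphi\ge V$ near $z$ and $\varphi(z)=V(z)$. If the supergradient $\nabla\varphi(z)$ is strict, then*

$$H(z,\nabla\varphi(z))+\tfrac12\sigma^2y^2\varphi_{yy}(z)\ge0.\tag{3.1}$$

*Consequently $H_0(z,p)\ge0$ for every strict $p$, and $H_0(z,p^i)\ge0$ on $\partial_iD\cap\mathcal S^0$.*

*Proof.* For small $\rho>0$, let $\Phi_\rho$ be $A\varphi+\tilde U(\varphi_x)$ with $\varphi(z^\eta)$ replaced by $V(z^\eta)$ for $|\eta|>\rho$. It is upper semicontinuous on $K$ near $z$. As $\rho\to0$, $\Phi_\rho(z)$ tends to the left side of (3.1).

If (3.1) fails, there are $\rho,\epsilon>0$ and a ball $O$ around $z$ with $\Phi_\rho\le-\epsilon$ on $O\cap K$ and $L\varphi,M\varphi<0$ on $O$. An optimal control has $Z(0)=z$. Let $\tau>0$ be the first time at which $t=1$, or $|\Delta R|>\rho$, or $Z$ or $Z^\circ$ leaves $O$. Trades before $\tau$ decrease $\varphi$. Itô's formula, with the compensation formula for a large jump at $\tau$, bounds the right side of (2.2) by

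$$V(z)+\mathbb E\int_0^\tau e^{-\delta t}\Phi_\rho(Z)dt<V(z).$$

This contradicts Lemma 2.3. For the last claims, take $\varphi=U(\ell)$ and then use Theorem 2.4c). $\square$

Let $\varrho_n$ be standard mollifiers supported in $[-1/n,1/n]$, and put

$$V^n(x,y)=\int V(x,e^sy)\varrho_n(s)ds.$$

The functions $V^n,V^n_y,V^n_{yy}$ are continuous for $y\ne0$. By homogeneity, $V^n$ is smooth off the axes.

**Lemma 3.2.** *On each compact subset of $K^0$ we have, for large $n$ and off the axes,*

$$AV^n+\tilde U(V^n_x)\le0.\tag{3.2}$$

*Proof.* Fix a constant $c>0$. Let $\tau$ be the exit time of $(x-ct,yP(t))$ from a small ball around $z$, truncated at $t_0$. Apply (2.2) at $(x,e^sy)$ with consumption $c$, no trading, and this same $\tau$. Averaging over $s$ gives

$$V^n(z)\ge\mathbb E\Big[\int_0^\tau e^{-\delta t}U(c)dt+e^{-\delta\tau}V^n(x-c\tau,yP(\tau))\Big].$$

By (2.3), $AV^n$ is continuous near $z$. Apply Dynkin's formula, divide by $\mathbb E\tau$ and let $t_0\to0$. This gives $AV^n-cV^n_x+U(c)\le0$. Now maximize over $c$. $\square$

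The function $g$ is concave, upper semicontinuous, finite in the interior of $I$, and strictly concave where it is finite. Moreover,

$$g(u)\to-\infty\quad\text{as }|u|\to\infty.\tag{3.3}$$

For $u\to+\infty$ this is immediate if there are negative jumps. Otherwise $g(u)/u$ tends to $-\infty$ if $\sigma>0$, and to $b-\int h\,dq$ if $\sigma=0$. The latter is negative by (1.2). The case $u\to-\infty$ is symmetric. Thus $u^*$ exists and is unique.

Let $\chi(w)=\big((1-\gamma)w^{\gamma/(\gamma-1)}-\delta\big)/\gamma$, which is strictly decreasing. With $p$ as in (2.4), the inequality $G\le\ell$ gives

$$H_0(z,p)\le G(z)^\gamma\,[\chi(w)+g(u)],\qquad u=\frac{\beta y}{x+\beta y}.\tag{3.4}$$

Equality holds if $G(z^\eta)=\ell(z^\eta)$ for $q$-a.e. $\eta$. For $q=0$, this "shadow fraction" $u$ is the variable used in [HTZ].

**Lemma 3.3.** $D\setminus\{0\}\subset\mathcal S^0$.

*Proof.* For strict $p$, Lemma 3.1 and (3.4) give $g(u)\ge-\chi(G(1,0))$. By (3.3), $u=w\beta y/G(z)$ is bounded. Hence $|y|\le CG(z)$ on $D$. On $\partial\mathcal S\setminus\{0\}$ we have $G=0$ and $y\ne0$. $\square$

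The next proof excludes kinks by testing with intermediate supergradients. This device is familiar for diffusions; see [SS], [CQ].

**Theorem 3.4.** *$V$ is $C^1$ in $K^0$ off the $x$-axis. In particular, $D$ can be a single ray only if that ray is the $x$-axis or an edge of $K$.*

*Proof.* By concavity it suffices to prove differentiability. Suppose that it fails at $z\in K^0$ with $y\ne0$. The supergradients form a segment on the line $p\cdot z=\gamma V(z)$, and the inner points of this segment are strict.

(i) *Suppose $x\ne0$ and $R$ has infinite variation.* For an inner point $p$ there is $\epsilon>0$ such that

$$V(z')\le U(\ell(z'))-\epsilon|xy'-yx'|\quad\text{for }z'\text{ near }z.$$

If $\int|h|dq=\infty$, this gives $H(z,p)=-\infty$. If $\sigma>0$, use $\varphi(z')=U(\ell(z'))-m(xy'-yx')^2$ with $m$ large. Both cases contradict Lemma 3.1.

(ii) *Suppose $x=0$ or $R$ has finite variation.* On the segment, $H_0(z,\cdot)$ is $\tilde U(p_1)$ plus a finite affine function. It is strictly convex, because $y\ne0$ forces $p_1$ to vary. It is nonnegative at inner points. We obtain a contradiction by showing that it is nonpositive at both end points.

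If $R$ has finite variation, let $n\to\infty$ in (3.2) at nearby points $z'$ of differentiability off the axes. The local Lipschitz property and (2.3) allow dominated convergence, and give $H_0(z',\nabla V(z'))\le0$. The same bounds allow us to let $z'\to z$ from either side.

If $x=0$, let $x'\to0^\pm$ in (3.2) at $(x',y)$ with $n$ fixed, and then let $n\to\infty$. Since $V(0,\cdot)$ is a power function, the limit is $AV(z)+\tilde U(V_x(0^\pm,y))\le0$. The left sides are the values of $H_0$ at the end points.

Finally, if $D$ is a ray, then $p^1\neq p^2$ are both supergradients on it. $\square$

Outside $D$ the function $V$ is smooth, by Theorem 2.4b). On $(K\cap\mathcal S^0)\setminus D$ put

$$F=AV+\tilde U(V_x)=H_0(\cdot,\nabla V).$$

**Lemma 3.5.** *$F<0$ on $(K\cap\mathcal S^0)\setminus D$.*

*Proof.* On $K^0\setminus D$, the function $F$ is continuous and is the pointwise limit of the left side of (3.2). So $F\le0$ there.

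Consider the line $x+\beta_1y=1$ in $B\cap K$, and extend $F$ to its point on $\partial_1D$ by $H_0(\cdot,p^1)$. Along this line $V$ and $p=p^1$ are constant, and

$$F=C_0+byp_2-C_1\sigma^2y^2+\int\big[V(1-\beta_1y,(1+\eta)y)-V-h(\eta)yp_2\big]dq(\eta),\tag{3.5}$$

with $C_1>0$. Each term is concave in $y$, and $F\ge0$ on $\partial_1D$ by Lemma 3.1.

Suppose $F\ge0$ at another point of the line. Then $F=0$ on a compact segment of positive length in $K^0\setminus D$, so each term of (3.5) is affine there. Hence $\sigma=0$, and $y\mapsto V(1-\beta_1y,(1+\eta)y)$ is affine for $q$-a.e. $\eta$. This map is then constant, since otherwise $G=(\gamma V)^{1/\gamma}$ would be strictly convex along a segment.

For $\eta<0$ the direction $(\beta_1,-1-\eta)$ lies in $\mathcal S^0$, so $G$ is strictly increasing along it. For small $\eta\ne0$, the segment is mapped into $B$, where $G=k_1(1+\beta_1\eta y)$ is not constant. Thus $q$ is carried by some $[\eta_0,\infty)$ with $\eta_0>0$.

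The slope of (3.5) is now $(b-\int h\,dq)p_2$, so $b=\int h\,dq$. Then $R$ is a compound Poisson process with positive jumps, or zero. This contradicts (1.2). In $S$ the same argument shows that $-R$ is such a process. $\square$

## 4 The position of the no transaction cone

Put $e_0=(1,0)$, $e_1=(0,1)$, $w_0=G(e_0)$, $w_1=G(e_1)/\beta_2$, and $\kappa_j=(\delta-\gamma g(j))/(1-\gamma)$. Then

$$\chi(w)+g(j)=\frac{1-\gamma}\gamma\big(w^{\gamma/(\gamma-1)}-\kappa_j\big),\qquad j=0,1.$$

The *one-asset plan* with rate $\kappa>0$ has position $n(t)e_j$, where $n(t)=e^{-\kappa t}P(t)^j$. It consumes at rate $c=\kappa(\beta_2)^jn$.

**Lemma 4.1.** *If $e_j\in K$, then $\chi(w_j)+g(j)\le0$. If equality holds, then the one-asset plan with rate $\kappa_j$ is optimal at $e_j$, and $u^*=j$.*

*Proof.* We have $\mathbb EP(t)^\gamma=e^{\gamma g(1)t}$. If $\kappa_j\le0$ and $\gamma>0$, letting $\kappa\to0$ in the plan contradicts (1.6). If $\kappa_j\le0$ and $\gamma<0$, the inequality holds strictly. If $\kappa_j>0$, the plan with rate $\kappa_j$ has performance $\beta_2^{j\gamma}\kappa_j^{\gamma-1}/\gamma$. This gives the inequality, with equality exactly when the plan is optimal.

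Suppose that the plan is optimal and $u^*\ne j$. Let $\Lambda(t)=e^{-\delta t}n(t)^{\gamma-1}P(t)^{1-j}$. By the Lévy–Khintchine formula, $\mathbb E\Lambda(t)=e^{mt}$. Here $m=g'(0^+)$ if $j=0$ and $m=-g'(1^-)$ if $j=1$; the value $+\infty$ is allowed. Since $u^*\ne j$, one of two cases occurs:

- $m>0$, and $K$ permits small long positions in the other asset;
- $m<0$, and $K$ permits small short positions in it.

Take a position $\epsilon$ of the permitted sign in the other asset, and follow the plan with the remaining wealth. Close the position at $\tau=T\wedge\inf\{t;\ |\ln P(t)|>k\}$. For small $|\epsilon|$ the state stays in $K$ before $\tau$. By (2.2), with conversion rates $a,a'>0$ determined by the costs,

$$V(e_j)\ge\mathbb E\Big[\int_0^\tau e^{-\delta t}U((1-a\epsilon)c)dt+e^{-\delta\tau}\big((1-a\epsilon)n(\tau)+a'\epsilon P(\tau)^{1-j}\big)^\gamma V(e_j)\Big].$$

Equality holds at $\epsilon=0$, and the one-sided derivative of the right side there is $\gamma V(e_j)\,(a'\mathbb E\Lambda(\tau)-a)$. For $\epsilon>0$ this follows from concavity and monotone convergence. For $\epsilon<0$, (1.4) makes $P(\tau)^{1-j}/n(\tau)$ bounded, and dominated convergence applies.

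If $m>0$, Fatou's lemma makes the derivative positive for large $T$ and then large $k$. If $m<0$, the jumps of $\ln\Lambda$ are bounded above by (1.4), so $\sup_{t\le T}\Lambda(t)$ is integrable. The derivative is then negative for large $T$ and $k$. In both cases the plan is improved, a contradiction. $\square$

**Theorem 4.2.** a) *If $e_0\in K$, then $\operatorname{sgn}\theta_1^*=\operatorname{sgn}\theta_2^*=\operatorname{sgn}u^*$.*

b) *If $e_1\in K$, then $\operatorname{sgn}(\theta_2^*-\pi/2)=\operatorname{sgn}(u^*-1)$.*

*In particular, for every $K$, either $D$ is the $x$-axis or $y\ne0$ on $D\setminus\{0\}$.*

*Proof.* Let $u_i=\beta_iy/(x+\beta_iy)$ on $\partial_iD$. Lemma 3.1 and (3.4) give

$$\chi(k_i)+g(u_i)\ge0.\tag{4.1}$$

a) Suppose $e_0\in D$. Some supergradient at $e_0$ has $H_0\ge0$, so $\chi(w_0)\ge0$ by (3.4). Lemma 4.1 gives $\chi(w_0)=0$ and $u^*=0$. At any point with a strict supergradient we have $w\ge w_0$, and hence $g(u)\ge0=g(0)$. If $y\ne0$ there, strict concavity makes $g$ positive at points of $I$ between $0$ and $u$. This is impossible, so $D$ is the $x$-axis.

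Suppose $e_0\notin D$. Take $i=1$ if $e_0\in B$ and $i=2$ if $e_0\in S$. Equality holds in (3.4) at $e_0$, so Lemma 3.5 gives $\chi(k_i)+g(0)<0$. By (4.1), $g(u_i)>g(0)$. Since $\partial_iD\subset K$, the interval $I$ contains points between $0$ and $u_i$. By concavity $u^*$ has the sign of $u_i$, which is the common sign of $\theta_1^*$ and $\theta_2^*$.

b) If $\theta_2^*=\pi/2$, then $k_2=w_1$ and $u_2=1$. So (4.1) and Lemma 4.1 give $u^*=1$.

Otherwise $\chi(k_2)+g(1)<0$. For $\theta_2^*<\pi/2$ this is the inequality $F(e_1)<0$. For $\theta_2^*>\pi/2$, the supporting function $k_2(x+\beta_2y)$ does not touch $G$ at $e_1$, so $k_2>w_1$ and Lemma 4.1 applies. Hence $g(u_2)>g(1)$. As in a), $u^*-1$ has the sign of $u_2-1$, which is that of $\theta_2^*-\pi/2$. $\square$

## 5 Second order smoothness

This section decides when the smoothness assumption of [FØS] holds. It is not used in Section 6.

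**Theorem 5.1.** *Suppose $\sigma>0$.*

a) *In $K^0$ off the axes, $V$ is $C^2$ and $\max\{LV,\ AV+\tilde U(V_x),\ MV\}=0$.*

b) *If $e_0\in K^0$, then $V$ is smooth near $e_0$ when $u^*\ne0$, and is not differentiable there when $u^*=0$.*

c) *If $e_1\in K^0$, then $V$ is $C^2$ near $e_1$ if and only if $\theta_1^*\ne\pi/2$.*

*In particular, $V\in C^2(K^0)$ whenever $u^*\le1$ and $u^*\neq0$.*

*Proof.* a) Fix $x\ne0$. A $C^2$ function touching $V(x,\cdot)$ from above at an interior point of $D$ extends by homogeneity to a test function. By (3.1), its second derivative is bounded below, locally uniformly up to the edges of $D$. So $V(x,\cdot)$ is semiconvex there. It is also concave, $C^1$, and smooth on $B$ and $S$. Therefore $V$ is locally $C^{1,1}$ in $K^0$ off the axes, and $H(z,\nabla V(z))$ is continuous there.

Use (3.1) at points of twice differentiability, and let $n\to\infty$ in (3.2). Together these give

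$$\tfrac12\sigma^2y^2V_{yy}=-H(z,\nabla V(z))\tag{5.1}$$

a.e. in $D$. So $V$ is $C^2$ inside $D$, and (5.1) holds up to its edges in $K^0$ off the axes. On such an edge, $H_0(z,p^i)=0$ by Lemmas 3.1 and 3.5 and continuity. This is (5.1) for the outer second derivative, so the two one-sided derivatives agree. The variational inequality follows from (5.1), Theorem 2.4 and Lemma 3.5.

b) This follows from Theorems 2.4b) and 4.2a).

c) We may assume $e_1\in D$. By Theorem 3.4, $D$ is then not a ray. Put $v(\xi)=V(\xi,1)$ and $\omega=-v''\ge0$. Since $K$ contains points with $x<0$, the support of $q$ is bounded away from $-1$. Substitute $V=y^\gamma v(x/y)$ and split the jumps at $|\eta|=\rho\le1/2$. For small $\xi\ne0$ we obtain

$$\big(AV+\tilde U(V_x)\big)(\xi,1)=\Psi(\xi,v'(\xi))-\xi^2\Theta(\xi),\qquad\Theta=\tfrac12\sigma^2\omega+\hat\omega,\tag{5.2}$$

where, for suitable constants $a_0,a_1$,

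$$\begin{aligned}\Psi(\xi,s)&=\tilde U(s)+a_0v(\xi)+a_1\xi s+\int_{|\eta|>\rho}(1+\eta)^\gamma v\Big(\frac\xi{1+\eta}\Big)dq,\\ \xi^2\hat\omega(\xi)&=-\int_{|\eta|\le\rho}(1+\eta)^\gamma\Big[v\Big(\frac\xi{1+\eta}\Big)-v(\xi)+\frac{\eta\,\xi v'(\xi)}{1+\eta}\Big]dq.\end{aligned}$$

Taylor's formula gives

$$0\le\hat\omega(\xi)\le\epsilon_\rho\sup_{1/2\le t\le2}\omega(t\xi),\qquad\epsilon_\rho\to0\text{ as }\rho\to0.$$

Since $v$ is $C^1$, so is $\Psi$. Let $a=-\Psi_\xi$ and $\bar c=-\Psi_s$, evaluated at $(\xi,v'(\xi))$. They are continuous, and $\bar c(0)=v'(0)^{1/(\gamma-1)}>0$. The number $\omega_0=a(0)/\bar c(0)$ does not depend on $\rho$, because the bracket defining $\hat\omega$ is $o(\xi)$.

Consider a side of $\xi=0$ that lies in $D$. There (5.2) vanishes, so $\Theta$ is $C^1$ and

$$\xi^2\Theta'+2\xi\Theta=\bar c\,\omega-a.\tag{5.3}$$

We first show that $\Theta$ is bounded. For $\nu>0$ put $m(\xi)=(|\xi|/(|\xi|+\nu))^3$. Since $\xi^2\Theta$ is bounded, $m\Theta\to0$ at $0$. Let $\Theta_\nu$ be the maximum of $m\Theta$ over $0<|\xi|\le2\xi_0$ on this side. If it is attained where $|\xi|\ge\xi_0$, it is bounded independently of $\nu$.

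Otherwise $|\xi\Theta'|\le3\Theta$ at the maximizer, and (5.3) gives $\bar c\,\omega\le a+5|\xi|\Theta$ there. Using $m(\xi)\le8m(t\xi)$ for $t\ge1/2$, we get

$$\Theta_\nu\le C+\big(C\xi_0+16\sigma^{-2}\epsilon_\rho\big)\Theta_\nu.$$

Choose first $\rho$ and then $\xi_0$ small, and let $\nu\to0$. This shows that $\Theta$ and $\omega$ are bounded.

Now take any smaller $\rho$. As $\Theta$ is a bounded $C^1$ function of $\ln|\xi|$, its upper and lower limits at $0$ are approached along sequences on which $\xi\Theta'\to0$. By (5.3), $\omega\to\omega_0$ along these sequences. Both limits of $\Theta$ are therefore within $\epsilon_\rho\sup\omega$ of $\frac12\sigma^2\omega_0$. Since $|\Theta-\frac12\sigma^2\omega|\le\epsilon_\rho\sup\omega$, letting $\rho\to0$ gives $\omega\to\omega_0$. If both sides lie in $D$, it follows that $v$ is $C^2$.

Suppose finally that the $y$-axis is $\partial_iD$. The side in $D$ gives $\Psi(0,v'(0))=0$. Jumps preserve the other side, so equality holds in (3.4) there:

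$$F(\xi,1)=G^\gamma\Big[\chi(k_i)+g\Big(\frac{\beta_i}{\xi+\beta_i}\Big)\Big].$$

Differentiate this and (5.2) at $\xi=0$ from that side. If $\omega_{\rm out}$ is the corresponding limit of $\omega$, then

$$\bar c(0)(\omega_{\rm out}-\omega_0)=-G(e_1)^\gamma g'(1)/\beta_i.$$

As $1$ is interior to $I$, the function $v$ is $C^2$ exactly when $u^*=1$. By Theorem 4.2b), this holds for $i=2$ and fails for $i=1$, where $u^*>1$. $\square$

## 6 Reflection in the cone and identification of the optimal policy

We return to general $\sigma\ge0$. Let $K'$ be $K\cap\mathcal S^0$, with the $x$-axis removed if $D$ is that axis. By Theorems 3.4 and 4.2, $V$ is $C^1$ on $K^0\cap K'$. Since slopes are monotone, $\nabla V$ extends continuously from this set to $K'$. From now on $\nabla V$ denotes this extension, which is a supergradient. On the $x$-axis, $V_x=\gamma V/x$ always exists. Put

$$c^*(z)=V_x(z)^{1/(\gamma-1)}\quad\text{on }D\setminus\{0\},\qquad c^*(0)=0.\tag{6.1}$$

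This function is homogeneous of degree one and nondecreasing in $x$.

A control solves the *Skorohod equation* if its position (1.3) satisfies

$$Z(t)\in D\text{ for all }t\ge0,\qquad c(t)=c^*(Z(t))\text{ for a.e. }t,\tag{6.2}$$

$$d\mathcal L\perp d\mathcal M,\qquad\int_{[0,\infty)}1_{\{Z(t)\notin\partial_1D\}}d\mathcal L=\int_{[0,\infty)}1_{\{Z(t)\notin\partial_2D\}}d\mathcal M=0.\tag{6.3}$$

A purchase preserves $x+\beta_1y$ and increases the angle. A sale preserves $x+\beta_2y$ and decreases it. So if $Z^\circ(t)\in\mathcal S^0$, these conditions prescribe the smallest trade that brings $Z^\circ(t)$ into $D$.

Uniqueness follows from a monotonicity argument of the type used by Tanaka [T]. It needs no Lipschitz bound on $c^*$.

**Lemma 6.1.** *Let $z\in\mathcal S^0$. If a solution of (6.2)–(6.3) has $Z(t),Z(t^-)\in\mathcal S^0$ for all $t$, then it is the only solution.*

*Proof.* Let $Z'$ be another solution. Since jumps are prescribed, $Z'(0)=Z(0)$. It suffices to prove agreement before the first time at which $Z'$ or its left limit vanishes. If that time were finite, the left limits and the prescribed jumps would agree at it, a contradiction.

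If $D$ is the $x$-axis, then $d\mathcal L=d\mathcal M$ on $(0,\infty)$. Both vanish by (6.3), and $X$ solves a linear equation.

Otherwise $y$ has a constant sign $\varepsilon$ on $D\setminus\{0\}$. Put $\phi=|Y|/P$ and $\zeta=X/\phi$. These processes have finite variation, and

$$d\phi=\varepsilon P^{-1}(d\mathcal L-d\mathcal M),\qquad d\zeta=-c^*(\zeta,\varepsilon P)dt+dk,\qquad dk=\varepsilon\,\frac{m_2d\mathcal M-m_1d\mathcal L}{\phi(t^-)}.$$

Here $m_i>0$ is the value of $(x+\beta_iy)/|y|$ on $\partial_iD$. Both $\zeta/P$ and $\zeta'/P$ lie in one fixed interval. The negative part of $dk$ acts only at its upper end, and the positive part only at its lower end. Hence $(\zeta-\zeta')(dk-dk')\le0$. Since $c^*$ is nondecreasing in $x$,

$$(\zeta-\zeta')^2(t)\le2\int_{(0,t]}(\zeta-\zeta')\,d(\zeta-\zeta')\le0.$$

So $\zeta=\zeta'$ and $dk=dk'$. The Jordan decomposition of $dk$ determines $d\mathcal L/\phi(t^-)$ and $d\mathcal M/\phi(t^-)$. Thus $\phi$ and $\phi'$ solve the same linear equation, and the two controls coincide. $\square$

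**Theorem 6.2.** *Assume (1.2) and (1.6), and let $z\in\mathcal S^0$. Then the Skorohod equation (6.2)–(6.3) has exactly one solution. This solution is optimal for (1.5), and no other control is optimal.*

*Proof.* By Lemmas 2.2b) and 6.1, it suffices to show that every optimal control satisfies (6.2)–(6.3). Fix one, and let $\mathcal L_c,\mathcal M_c$ be the continuous parts of $\mathcal L,\mathcal M$. On $K'$ define

$$\Gamma(z,c)=\tilde U(V_x(z))+cV_x(z)-U(c)-F(z)1_{\{z\notin D\}}.$$

By Lemma 3.5, $\Gamma$ is nonnegative and lower semicontinuous in $z$. It vanishes only if $z\in D$ and $c=c^*(z)$. We claim that, on $\{t;\ Z(t)\in K'\}$,

$$\Gamma(Z,c)dt-LV(Z)d\mathcal L_c-MV(Z)d\mathcal M_c=0.\tag{6.4}$$

Each of the three terms is nonnegative.

(i) *Moving the position into $K^0$.* Fix $s\ge0$ and an open ball $O$ with closure in $\mathcal S^0$. If $D$ is the $x$-axis, require this closure to avoid the axis. Fix $e=(\hat x,\hat y)\in K^0$ and an open ball $O'$ around $e$ with closure in $K^0$. For $t\ge s$ put $\hat Z(t)=(\hat x,\hat yP(t)/P(s))$.

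Let $\tau$ be the first $t\ge s$ at which $Z$ or $Z^\circ$ is outside $O$, or $\hat Z$ is outside $O'$, or

$$t-s+\int_s^tc\,dt'+(\mathcal L+\mathcal M)(t)-(\mathcal L+\mathcal M)(s)\ge1.$$

The process $Z_\epsilon=Z+\epsilon\hat Z$ satisfies (1.3) after time $s$ with the same control. For small $\epsilon>0$, it stays in a compact subset of $K^0\cap K'$ on $[s,\tau)$. Near that set $V^n$ is $C^1$ with continuous $V^n_{yy}$, and (3.2) extends to the axes by continuity.

(ii) *Itô's formula.* All expectations in this step are over $\{\tau>s\}$. Put $\Gamma^n=-AV^n+cV^n_x-U(c)$. Then $\Gamma^n\ge0$ and $\liminf_n\Gamma^n\ge\Gamma$, by (3.2) and the convergence of its left side to $F$ outside $D$. Since $X$ has finite variation, Itô's formula applies to $V^n(Z_\epsilon)$. Its martingale terms have mean zero by the localization and (2.3). Thus

$$\begin{aligned}&\mathbb E\int_s^\tau e^{-\delta t}\big[\Gamma^n(Z_\epsilon,c)dt-LV^n(Z_\epsilon)d\mathcal L_c-MV^n(Z_\epsilon)d\mathcal M_c\big]\\&\quad=\mathbb E\Big[e^{-\delta s}V^n(Z_\epsilon(s))-e^{-\delta\tau}V^n(Z^\circ_\epsilon(\tau))-\int_s^\tau e^{-\delta t}U(c)dt\Big]\\&\qquad+\mathbb E\sum_{s<t<\tau}e^{-\delta t}\big[V^n(Z_\epsilon(t))-V^n(Z^\circ_\epsilon(t))\big].\end{aligned}$$

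Let $n\to\infty$. On the left, use Fatou's lemma and the locally uniform convergence of $\nabla V^n$. The terms of the sum are bounded by $C(\Delta\mathcal L+\Delta\mathcal M)$ and have nonpositive limits. The term at $\tau$ converges by (2.3).

Next, $V(Z_\epsilon^\circ(\tau))\ge V(Z^\circ(\tau))$, and Lemma 2.3 holds with equality at both $s$ and $\tau$. We obtain

$$\begin{aligned}&\mathbb E\int_s^\tau e^{-\delta t}\big[\Gamma(Z_\epsilon,c)dt-LV(Z_\epsilon)d\mathcal L_c-MV(Z_\epsilon)d\mathcal M_c\big]\\&\qquad\le e^{-\delta s}\,\mathbb E\big[V(Z(s)+\epsilon e)-V(Z(s))\big]\le C\epsilon.\end{aligned}$$

Fatou's lemma as $\epsilon\to0$ gives (6.4) on $(s,\tau)$.

Let $s$ range over the nonnegative rationals and $O$ over a countable cover of $K'$. The intervals $(s,\tau)$ cover every $t>0$ at which $Z(t)\in K'$ and $R,\mathcal L,\mathcal M$ are continuous. The measure in (6.4) has no atoms, so the claim follows.

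(iii) *The Skorohod conditions.* If $Z(t)\notin K'$, then $Z(t)\in D$ by Lemma 2.2b). Together with (6.4), this gives $Z(t)\in D$ for a.e. $t$, and hence for all $t$ by right-continuity.

By Lemma 2.3, a jump of the control does not change $V$. It cannot combine a purchase and a sale, since such a trade lies in $-\mathcal S^0$ and strictly lowers $V$. If it is a purchase, the slope is $\beta_1$ inside the segment travelled. Theorem 2.4a) then gives $Z(t)\in B\cap D=\partial_1D$. Sales are treated in the same way.

Suppose $D$ is not the $x$-axis. Then $Z(t)\in K'$ for all $t$, and (6.4) gives $c=c^*(Z)$ a.e. It also shows that $d\mathcal L_c$ and $d\mathcal M_c$ are carried by the disjoint sets of times at which $\nabla V(Z)$ has slope $\beta_1$ and $\beta_2$, respectively. At these times $Z$ lies on $\partial_1D$ and $\partial_2D$, respectively. This proves (6.2)–(6.3).

Suppose $D$ is the $x$-axis. Then $Y\equiv0$, and the proof of Theorem 4.2a) shows that the one-asset plan is optimal from $Z(0)$. By uniqueness of the optimal consumption, $c(t)=\kappa_0X(0)e^{-\kappa_0t}$. This uses up all of $X(0)$, so there are no trades after time $0$. Since $c^*(x,0)=\kappa_0x$, conditions (6.2)–(6.3) hold again. $\square$

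## For future research

- We have assumed (1.6) rather than characterized it. For $q=0$, explicit criteria are given in [CSŽ] and [HTZ]. We do not know an analogue with jumps.
- Logarithmic utility and the limiting case $\mu=1$ are not treated here.
- For $\sigma=0$ we have proved only $C^1$ regularity. The sharp regularity should depend on the behaviour of $q$ near the origin.
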